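# The Minimax Risk of Source Localization with Integrating Sensors of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*—A point source on a circle is blurred by a known, non-negative, Lipschitz impulse response of unit mass and width $w$. It is observed in white noise by $m$ sensors, each of which integrates the field over the region it occupies. We ask what is gained when these regions may be arbitrary disjoint sets instead of arcs. Let $\nu$ be the signal-to-noise ratio after averaging over trials. Suppose that $m\to\infty$, that $\nu=o(m)$ is bounded away from zero, and that $w$ is small enough not to limit the accuracy. We show that the best minimax mean squared error is then $\exp\{-(\gamma+o(1))\sqrt{\nu m\log(m/\nu)}\}$, where $\gamma=0.2929\ldots$ is an explicit algebraic number. Arcs can do no better than order $m^{-2}$ in this regime. Whenever $m$ and $1/w$ exceed a constant, we also locate the SNR threshold for localization up to a constant factor. Above it, we determine the risk up to constant factors and constants in the exponent.**

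## I. Introduction

A sensor that measures a noisy field collects both signal and noise over the area it covers. Venkatesh and Grover [1], motivated by the question of how many electrodes are useful in EEG, formalized this in their "integrator sensor" model. They cut a circle into $m$ equal arcs and let each arc report the integral of a blurred point source plus white noise. They computed Le Cam lower bounds on the minimax risk numerically, and found that these saturate as $m$ grows, in agreement with the continuum bound of [2]. They left the trade-off between sensors and trials open.

Nothing in this model requires a sensor to be an arc. Several patches joined to one wire also report an integral, and they still use one readout channel. This raises a question: *what shape should integrating sensors have, and how accurate can $m$ of them be?*

Interleaved and pooled electrodes are used in particle detectors [3], [4] and in neural probes [5]. The noise that accumulates in such measurements is known in compressive sensing as noise folding [6]. To our knowledge, however, the best localization error over all shapes has not been determined.

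We show that, for a narrow response and a fixed SNR, this error decays like $\exp(-c\sqrt{m\log m})$, and we find the constant $c$. Once the error reaches the width of the response, the risk decays only like $1/m$. It saturates when $m$ is of order $1/w$.

The closest mathematical work comes from communication theory. An array acts as a modulator that maps the source location to $m$ non-negative amplitudes with bounded mean sum. This is the input constraint of the optical intensity channel. Lapidoth, Moser and Wigger [7] found the order of its low-SNR capacity, and Li [8] found the constant. Capacity does not determine the mean squared error, because rare large errors matter. Indeed, the capacity bound gives the constant $1$ in place of our $\gamma=0.2929\ldots$. The same difficulty appears in parameter modulation under a power or energy constraint. There, the large-deviations exponent is known [9], while the bounds on error moments in [10], [11] do not in general meet. Our bounds have matching exponents.

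Our construction adapts priority encoding [12] and snake-in-the-box codes [13]. Our converse borrows the idea of comparing entropies across erasure levels from [12], [14]. Its main new ingredient is a two-point argument, in the spirit of Le Cam, that also accounts for the *number* of competing hypotheses.

Section II sets up the model, Section III states and proves the two theorems, and Section IV discusses their consequences and limits.

## II. Source Localization with Shaped Sensors

### A. Domain and signal model

The domain is a circle of circumference $1$, and $|\theta-\theta'|$ denotes distance along it. A source at $\theta$ produces the field $g(s-\theta)$, where

$$g(s)=w^{-1}g_0(s/w),\qquad 0<w<1/2.$$

The known profile $g_0$ is non-negative, $\kappa$-Lipschitz, supported in $[-\frac12,\frac12]$, and has integral $1$. The triangular response used in [1] is an example.

### B. Sensor and noise model

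An *array* is a family of at most $m$ disjoint measurable sets $A_i$ of positive length $|A_i|$. In each of $n$ independent trials, white Gaussian noise of intensity $\sigma^2$ is added to the field, and each sensor integrates the result. The averages over trials are sufficient statistics. They are

$$y_i=\int_{A_i}g(s-\theta)\,ds+\sqrt{|A_i|/\nu}\;Z_i,\qquad \nu=n/\sigma^2, \tag{1}$$

where the $Z_i$ are independent standard normal variables. We study

$$\mathfrak M=\inf_{A_1,\dots,A_m}\ \inf_{\hat\theta}\ \sup_\theta\ \mathbb E|\hat\theta-\theta|^2 .$$

For comparison, suppose that every sensor is an arc and $w\le 1/(4m)$. Some interval of length $1/(2m)$ contains no endpoint of a sensor. Two sources in it, $1/(4m)$ apart, then give the same distribution. Hence arcs have risk at least $1/(64m^2)$, whatever the number of trials.

## III. Bounds on the minimax risk over all shapes

### A. Preliminaries

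Logarithms are natural, and $H$ denotes entropy. The positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

Dividing (1) by its standard deviation gives $Y=X(\theta)+Z$, where

$$X_i(\theta)=\sqrt{\nu/|A_i|}\int_{A_i}g(s-\theta)\,ds\ \ge 0 .$$

Since $\int X_i\,d\theta=\sqrt{\nu|A_i|}$ and the sensors are disjoint,

$$\int\|X(\theta)\|_1\,d\theta\le\rho:=\sqrt{\nu m}. \tag{2}$$

We use Le Cam's bound [15] in the following form. If two priors have supports $2\delta$ apart, and induce laws of $Y$ within total variation $1/2$, then the maximum risk is at least $\delta^2/4$.

Arrays are most easily described by the share of each location that goes to each sensor.

*Lemma 1:* Let $u_1,\dots,u_m\ge0$ be measurable weights with $\sum_iu_i\le1$. Consider independent Gaussian observations with means $\int u_i(s)g(s-\theta)ds$ and variances $\nu^{-1}\int u_i$. Their minimax risk is at least $\mathfrak M$.

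*Proof:* Cut the circle into many equal arcs. In each arc $I$, give sensor $i$ a subarc of length $\int_Iu_i$. The variances are exactly as required. As the arcs shrink, the means converge uniformly in $\theta$. The laws therefore converge uniformly in total variation, and the loss is bounded. ■

We call $\int u_i$ the *area* of sensor $i$.

### B. The trade-off between sensors, trials and width

Put $M=\min(m,1/w)$ and

$$\Phi=\begin{cases}\sqrt{\nu M\log(eM/\nu)},&\nu\le M,\\ M\log(e\nu/M),&\nu>M.\end{cases}$$

*Theorem 1:* Let $M\ge C$. If $\nu M\le c\log M$, then $\mathfrak M\ge c$. If $\nu M\ge C\log M$, then

$$c\Big(e^{-C\Phi}+\frac{w^2}{\nu M}\Big)\le\mathfrak M\le C\Big(e^{-c\Phi}+\frac{w^2}{\nu M}\Big).$$

*Proof of the lower bounds:* Fix an array. For any function $f$, Young's inequality and the Cauchy–Schwarz inequality give, respectively, the two bounds in

$$\int\sum_i\frac1{|A_i|}\Big(\int_{A_i}f(s-\theta)ds\Big)^2d\theta\le\min\big(m\|f\|_1^2,\ \|f\|_2^2\big). \tag{3}$$

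*The threshold.* Taking $f=g$ gives $\int\|X\|_2^2\,d\theta\le K/8$, where $K=C\nu M$. From two opposite quarter circles, remove the points with $\|X\|_2^2>K$. Each remaining set has length at least $1/8$.

For independent uniform points of either set, $\langle X,X'\rangle$ lies in $[0,K]$ and has mean at most $64\sum_i\nu|A_i|\le64\nu$. The $\chi^2$-divergence of the corresponding mixture from pure noise is therefore

$$\mathbb Ee^{\langle X,X'\rangle}-1\le64\nu e^K/K\le Ce^K/M .$$

This is at most $1/4$ when $\nu M\le c\log M$ and $M\ge C$. The two mixtures are then within total variation $1/2$, and Le Cam's bound applies.

*The local term.* Take $f=g(\cdot-h)-g$ in (3). Some $\theta$ satisfies

$$\|X(\theta+h)-X(\theta)\|_2^2\le\kappa^2\nu Mh^2/w^2 .$$

Le Cam's bound with $h=cw/\sqrt{\nu M}$ gives $\mathfrak M\ge cw^2/(\nu M)$.

*The exponential term.* First let $m\le1/w$, and put $\alpha=\rho/m$. For uniform $\theta$ and any density $f$,

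$$I(\theta;Y)\le\sum_i\mathbb E\,D\big(\mathcal N(X_i,1)\,\|\,f\big).$$

If $\alpha\le1/2$, let $f$ mix the standard normal density, with weight $1-\alpha$, and $\frac12e^{-|y|}$, with weight $\alpha$. For $x\ge0$,

$$D(\mathcal N(x,1)\|f)\le2\alpha+x+\min\big\{\tfrac{x^2}2,\log\tfrac e\alpha\big\}\le2\alpha+x+x\sqrt{\tfrac12\log\tfrac e\alpha}.$$

If $\alpha>1/2$, the Laplace density of scale $1+\alpha$ gives $I(\theta;Y)\le m\log(C(1+\alpha))$. In both cases (2) yields $I(\theta;Y)\le C\Phi$. The Gaussian maximum-entropy bound shows that the risk is at least $e^{-2I(\theta;Y)}/(2\pi e)$.

Now let $m>1/w$. The condition $\nu M\ge\log M$ implies $\Phi\ge\log M$, and also $\log\nu\le\Phi+\log M$. Hence $e^{-5\Phi}\le1/(\nu M^3)=w^2/(\nu M)$, and the local term suffices. ■

*Proof of the upper bound:* We use four groups of at most $m'=\lfloor M/100\rfloor$ sensors. Each group has total weight at most $1/4$ at every point.

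*A code.* For $Q\ge16$, there is a code in $\mathbb Z_Q^k$ that has Hamming distance at least $k/2$, has at least $Q^{k/4}$ words, and is invariant under adding $(1,\dots,1)$. To obtain it, add whole orbits greedily, noting that a ball of radius $k/2$ has at most $2^kQ^{k/2}$ words.

List the code orbit by orbit. Keep the first $K=\min(|\text{code}|,\lfloor1/(4w)\rfloor)$ words, and assign them to $K$ equal cells of the circle. We turn words into weights in one of two ways.

- If $\nu>16^3M$, take $k=m'$ and $Q=\lfloor(\nu/M)^{1/3}\rfloor$. Symbol $j$ in position $i$ gives weight $j/(4kQ)$ to sensor $i$. All areas are at most $1/(4k)$. Distinct words thus give normalized means at squared distance at least $\nu/(8Q^2)\ge12kQ$.

- If $\nu\le16^3M$, put $x=\log(e+M/\nu)$, $k=\lfloor c_1\sqrt{\nu M/x}\rfloor$ and $Q=\lfloor m'/k\rfloor$. Choose $c_1$ small, and then the constant in $\nu M\ge C\log M$ large. This ensures $k\ge1$, $Q\ge16$, $\log Q\ge cx$ and $\nu Q\ge128k\log Q$. Use one sensor for each pair (position, symbol), and let a word give weight $1/(4k)$ to its $k$ sensors. Since $K\ge Q$, all areas are at most $1/(2kQ)$. The squared distances are thus at least $\nu Q/8$.

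In both cases $k\log Q\ge c\Phi$, and each pairwise error probability is at most $Q^{-2k}$. If the field is supported in one cell, nearest-neighbor decoding finds that cell except with probability $Q^{-k}$.

*Coarse estimate.* Give this pattern to three groups, shifted by multiples of $1/(3K)>w$. The field straddles a cell boundary in at most one group. Choose a decoded cell center $\tilde\theta$ that lies within $1/K$ of another, if there is one. Except with probability $2Q^{-k}$, we have $|\tilde\theta-\theta|\le2/K$. If $K$ is the size of the code, the proof is complete. Otherwise $2/K\le9w$, and we refine the estimate.

*Fine estimate.* Take equally spaced nodes $s_j$, with spacing in $[w,2w]$, whose number is a multiple of $m'$. Let $\varphi_j$ be their piecewise linear hat functions. Assign the weight $\varphi_j/4$ to sensor $j\bmod m'$ of the fourth group. Each of these sensors has area $1/(4m')$.

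At most 25 nodes lie within $12w$ of $\tilde\theta$, and they belong to distinct sensors. If $|\tilde\theta-\theta|\le9w$, they include every node whose hat meets the field. Summing over these nodes, set

$$\hat\theta=\tilde\theta+4\sum_j(s_j-\tilde\theta)\,y_{j\bmod m'}-\int s\,g(s)\,ds .$$

Hat functions reproduce linear functions, and the noise in the fourth group is independent of $\tilde\theta$. Hence, given such a $\tilde\theta$, this estimate is unbiased with variance at most $Cw^2/(\nu M)$. Lemma 1 completes the proof. ■

### C. The exact exponent

Define

$$\gamma=\max_{a\ge2}\Big(\frac1a-\frac2{a^3}+\frac4{3a^5}\Big)=0.29293\ldots \tag{4}$$

The maximum is attained at $a_*=(3+\sqrt{7/3})^{1/2}$. The following is our main result.

*Theorem 2:* Let $m\to\infty$, with $\nu$ bounded away from zero and $\nu=o(m)$. Put $E=\sqrt{\nu m\log(m/\nu)}$. For any sequence of widths,

$$\mathfrak M\ge e^{-(\gamma+o(1))E}.$$

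If $w\le e^{-\gamma E/2}$, then $\mathfrak M=e^{-(\gamma+o(1))E}$.

By the local term in Theorem 1, the constant $\gamma/2$ in the condition on $w$ cannot be reduced. The next two subsections prove the theorem, using the notation

$$L=\log(m/\rho),\qquad t=\sqrt{2L},\qquad U=L\rho/t=E/2 .$$

Our assumptions imply that $L\to\infty$, and that $\rho$, $\sqrt m$ and $L$ are all $o(U)$.

### D. An array that attains the exponent

The array must protect the leading digits of $\theta$ more strongly than the later ones. It must also work when the field straddles two cells. We address the second requirement by making neighboring words almost equal.

The *segment* from one word of $[Q]^k$ to another is the $k$-step walk that replaces their symbols one at a time, from left to right. A *snake* with *corners* $z_1,\dots,z_N$ is the concatenation of the segments between consecutive corners.

*Lemma 2:* Let $k$ be large, $1\le d\le k$, and $N=\lfloor Q^{k-d}4^{-k}\rfloor\ge(kQ)^4$. There is a snake with $N$ corners such that:

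(a) Between two entries at Hamming distance less than $d$, there is at most one corner, endpoints included.

(b) In each position, each symbol occurs in at most $(1+3/k)N/Q$ corners.

*Proof:* We choose $z_0,\dots,z_{N+1}$ in turn. Let $\sigma_j$ be the segment from $z_j$ to $z_{j+1}$. Let $\mathcal F_j$ be the set of words at distance less than $d$ from $\sigma_0\cup\dots\cup\sigma_{j-2}$. Its density in $[Q]^k$ is at most $(N+1)(k+1)2^kQ^{d-k}\le4k2^{-k}$.

Call $z$ *safe for* $\mathcal F_j$ if the segment from $z$ to a uniform word meets $\mathcal F_j$ with probability at most $1/(2k)$. Every entry of a segment between independent uniform words is uniform. By Markov's inequality, at most a fraction $1/(2k)$ of all words is therefore unsafe.

Start from any $z_0$, which is safe for the empty set $\mathcal F_0$. Suppose $z_j$ is safe for $\mathcal F_j$. The set $\mathcal F_{j+1}$ is already determined. Draw $z_{j+1}$ uniformly among the words that are safe for $\mathcal F_{j+1}$ and make $\sigma_j$ avoid $\mathcal F_j$. These form a fraction at least $1-1/k$ of all words.

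Segments whose indices differ by at least two are now at distance at least $d$. This gives (a) for the snake from $z_1$ to $z_N$. At each draw, a given symbol appears in a given position with conditional probability at most $(1+2/k)/Q$. By Azuma's inequality, (b) fails with probability at most $kQ\exp(-N/(2k^2Q^2))<1$. ■

*Proof of the upper bound in Theorem 2:* Fix an integer $J$. Put $\beta=a_*^2/2$ and $k=\lfloor\rho/(a_*t)\rfloor$. Let $Q$ be the largest integer with $kQ^J\le m-1$. Then

$$kQ^J\sim m,\qquad J\log Q\sim L,\qquad kL\sim U/a_* .$$

For $1\le j\le J$, set

$$x_j=\Big(1-\frac{J+1-j}{J\beta}\Big)^2,\qquad d_j=\lceil(1-x_j)k\rceil .$$

Lemma 2 gives a snake with distance $d_j$ and $N_j$ corners, where $\log N_j=x_jkL/J+o(U)$.

*Nesting the snakes.* Let $P_J$ be snake $J$. To form $P_j$, follow snake $j$, pausing at each corner to traverse $P_{j+1}$, alternately forwards and backwards. An entry of $P_1$ is a $J$-tuple of words, which we regard as one word of length $k$ over $[Q]^J$. Consecutive entries differ in at most one position.

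The number $T_j$ of entries of $P_j$ satisfies

$$N_jT_{j+1}\le T_j\le N_j(T_{j+1}+k),\qquad T_{J+1}=1.$$

Write $T=T_1$. By (b), each symbol of $[Q]^J$ occupies each position in at most a fraction $(1+o(1))Q^{-J}$ of the entries. Indeed, the steps of snakes $1,\dots,J-1$ form a fraction of $P_1$ that is exponentially small in $U$. Along snake $J$, each symbol of each interior corner persists for exactly $k$ steps.

Fix an entry of $P_1$, and consider the entries at Hamming distance $d=(1-x)k$ from it. We need two facts about them.

First, they lie close to it along $P_1$. If $d<d_j$, then applying (a) to layers $1,\dots,j$ shows that their indices differ from its index by at most $2kj+T_{j+1}$. As a fraction of $T$, the difference is therefore at most

$$\exp\Big(-\frac{kL}J\sum_{j:\,x_j<x}x_j+o(U)\Big). \tag{5}$$

Second, there are few of them. There are at most $2^k$ choices for the $k-d$ positions of agreement. By (a), at most $2k+1$ entries of snake $j$ have prescribed symbols in $k-d_j+1$ given positions. The number of entries is therefore at most

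$$2^k\prod_j(2k+1)Q^{(d-d_j+1)_+}=\exp\Big(\frac{kL}J\sum_j(x_j-x)_++o(U)\Big). \tag{6}$$

*The array.* Assign the entries of $P_1$, in order, to $T$ equal cells starting at $0$. Use one sensor for each pair (position, symbol). Each entry gives weight $(1-1/m)/k$ to its $k$ sensors. All areas are at most $(1+o(1))/m$. After adding independent noise to equalize the variances, an active sensor has normalized amplitude $(1+o(1))a_*t$.

The $x_j$ are the quantiles of orders $(j-1)/J$ of the density $\beta/(2\sqrt x)$ on $[x_1,1]$. The mean of this density is

$$\tfrac\beta3\big(1-x_1^{3/2}\big)=a_*\gamma .$$

The average of the $x_j$ is strictly smaller, so $T\le e^{\gamma U}\le1/w$ for large $m$. Thus the field meets at most two adjacent cells.

One last sensor handles the junction at $0$. It has weight $1/m$ on the four cells nearest $0$, and we output $0$ if its reading exceeds $1/(2m)$. Except with probability $\exp(-\nu T/(32m))$, this happens when $|\theta|\le1/T$ and does not happen when $|\theta|\ge3/T$. The junction therefore contributes $O(T^{-2})$ to the risk. If the reading is below the threshold, we decode the nearest word and output the center of its cell.

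*The risk.* Away from the junction, the mean observation is a convex combination of the signals of two consecutive entries. It lies within $O(t)$ of either one. Signals of words at Hamming distance $d$ have squared distance $(8+o(1))\beta dL$. A given entry at distance $d$ is therefore decoded with probability at most $\exp(-\beta dL+o(U))$.

Combining this with (5) and (6), the risk is at most $\exp(-kL\inf_{0\le x\le1}G(x)+o(U))$, where

$$G(x)=\beta(1-x)+\frac2J\sum_{x_j<x}x_j-\frac1J\sum_j(x_j-x)_+ .$$

Replacing the sums by integrals against the density above changes $G$ by $O(1/J)$. For $x\ge x_1$, the result is

$$\beta(1-x)+\tfrac{2\beta}3\big(x^{3/2}-x_1^{3/2}\big)-\tfrac\beta3\big(1-x^{3/2}\big)+\beta x\big(1-\sqrt x\big)=2a_*\gamma .$$

For $x<x_1$ it is larger, because $\beta>1$. The risk is thus at most $\exp\{-(2\gamma-O(1/J)-o(1))U\}$. Apply Lemma 1 and let $J\to\infty$. ■

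### E. No array does better

We reveal a random part of $X(\theta)$, and consider a second source that agrees with the revealed part. If the risk is small, the two sources must be close. The revealed part must then contain the leading digits of $\theta$. Comparing different amounts of revelation bounds the number of such digits.

*Proof of the lower bound in Theorem 2:* Take any array and any estimator with maximum risk $R$. Put $F=\min(U,\log(1/R))$, and fix $\eta\in(0,1)$. We show that $F\le2\gamma(1+\eta)U+o(U)$. This suffices, since $2\gamma<1$ and $\eta$ is arbitrary. We write $o_P(U)$ for terms that, divided by $U$, tend to zero in probability.

*Step 1: Partial revelation.* Write $a_i=X_i(\theta)/t$, and call coordinate $i$ *large* if $a_i\ge a_0:=4-2\sqrt2$. Let $W_i=\lceil X_i\rceil$ for large coordinates, and $W_i=0$ otherwise.

We bound entropies with the distribution $\pi_\alpha(0)=1-\alpha$, $\pi_\alpha(j)=\alpha2^{-j}$ for $j\ge1$. For $\alpha\le1/2$,

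$$-\log\pi_\alpha(j)\le2\alpha+j+\mathbb I\{j\ne0\}\log(1/\alpha). \tag{7}$$

By (2), the set where $\|X\|_1\le(1+\eta)\rho$ has length at least $\eta/2$. On this set,

$$L\sum_ia_i\le(1+\eta)U. \tag{8}$$

Hence there are $O(U/L)$ large coordinates, and $\sum_iW_i=O(\rho)$. By (7) with $\alpha=e^{-L}$, the vector $W$ takes at most $e^{CU}$ values on the set. Discard the values whose preimage has length less than $e^{-2CU}$. Let $\theta$ be uniform on the remainder, which has length at least $\eta/3$ for large $m$.

Define

$$b(a)=\begin{cases}1,&a_0\le a<2,\\ a/2,&\text{otherwise},\end{cases}\qquad \beta(a)=(a-b(a))^2+b(a)^2,$$

$$v(a)=\begin{cases}0,&a<a_0,\\ (1-1/\beta(a))^2,&a_0\le a<4,\\ 1,&a\ge4.\end{cases}$$

Let $\xi_1,\dots,\xi_m$ be independent uniform variables on $[0,1]$, independent of $\theta$. For $\lambda\in[0,1]$, reveal the vector $V=V^\lambda$ given by

$$V_i=W_i\,\mathbb I\{\lambda\xi_i\le v(a_i)\}.$$

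In particular, $V^0=W$. Call coordinate $i$ *hidden* if $V_i=0$. Put

$$D_1=L\sum_{\text{hidden}}(a_i-b(a_i))^2,\qquad D_2=L\sum_{\text{hidden}}b(a_i)^2,$$

$$D(\lambda)=\mathbb E[D_1+D_2],\qquad h(\lambda)=H(V^\lambda\mid\xi).$$

Hidden coordinates have $a_i<4$. So all four quantities are $O(U)$, by (7) and (8). Moreover,

$$h(1)\le L\,\mathbb E\sum_iv(a_i)+o(U). \tag{9}$$

Steps 2–4 show that, for fixed $\lambda,p\in[0,1]$,

$$h(\lambda)\ge p\,h(p\lambda)+\frac{1-p}2\big[F+h(0)-h(\lambda)-D(\lambda)\big]-o(U). \tag{10}$$

*Step 2: Concentration.* Fix $\lambda$. Let $\imath_W=-\log\mathbb P(W)=O(U)$ and $\imath_V=-\log\mathbb P(V\mid\xi)$. Each of $D_1$, $D_2$ and $\imath_V$ is within $o_P(U)$ of its conditional mean given $\theta$.

For $D_1$ and $D_2$, this holds because their conditional variances are $O(LU)$. For $\imath_V$, we use the Efron–Stein inequality [16]. It states that $\operatorname{Var}f(\xi)\le\sum_i\mathbb E(f-f_i)^2$ whenever each $f_i$ does not depend on $\xi_i$. Taking $f_i=-\log\mathbb P(V_{-i}\mid\xi)$ gives

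$$\mathbb E\operatorname{Var}(\imath_V\mid\theta)\le\sum_i\mathbb E\log^2\mathbb P(V_i\mid V_{-i},\xi).$$

Take $\alpha=e^{-L}$. The event $\mathbb P(V_i\mid V_{-i},\xi)<e^{-u}\pi_\alpha(V_i)$ has probability at most $e^{-u}$. The sum is therefore at most

$$4m+2\,\mathbb E\sum_i\log^2\pi_\alpha(V_i)=O(m+LU+\rho^2)=o(U^2).$$

Let the *label* $\ell=(\ell_1,\ell_2,\ell_3,\ell_4)$ consist of the integer parts of $\imath_W$, $\mathbb E[\imath_V\mid\theta]$, $\mathbb E[D_1\mid\theta]$ and $\mathbb E[D_2\mid\theta]$. It is a function of $\theta$. Its components are non-negative with means $O(U)$, so $H(\ell)=O(\log U)$.

*Step 3: A second source.* Let $\theta'$ be a conditionally independent copy of $\theta$ given $(\xi,V,\ell)$. Primes denote quantities computed from $\theta'$. Define an artificial observation $\tilde Y=B+Z$, with independent standard normal noise $Z$ and

$$B_i=\begin{cases}t\max\{b(a_i),b(a_i')\},&i\text{ hidden},\\ (X_i+X_i')/2,&\text{otherwise}.\end{cases}$$

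The construction is symmetric in $\theta$ and $\theta'$. On the $O(U/L)$ revealed coordinates, $|X_i-X_i'|\le1$. Also, $(a-\max(b,b'))^2\le(a-b)^2+b'^2$ whenever $0\le b\le a$ and $b'\ge0$. Hence

$$\tfrac12\|B-X\|_2^2\le D_1+D_2'+O(U/L)=\ell_3+\ell_4+o_P(U). \tag{11}$$

The artificial observation almost determines $W'$, in the sense that

$$H(W'\mid\tilde Y)=o(U). \tag{12}$$

To see this, fix $\zeta\in(0,\frac14)$ and let $\mathcal S=\{i:\tilde Y_i>(1-\zeta)t\}$. Since $\|B\|_1\le4\rho$, at most $4\rho/(\zeta t)$ coordinates have $B_i>\zeta t$. Every other coordinate lies in $\mathcal S$ with probability at most $e^{-(1-4\zeta)L}$. Thus $\mathbb E|\mathcal S|\le2\rho e^{4\zeta L}$ for large $m$.

Each large coordinate of $X'$ has $B_i\ge t$, so it lies in $\mathcal S$ with probability $1-o(1)$. Apply (7) to $W_i'$, with $\alpha=e^{-4\zeta L}$ on $\mathcal S$ and $\alpha=e^{-L}$ elsewhere. This gives $H(W'\mid\tilde Y)\le C\zeta U+o(U)$, which proves (12).

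Let $\phi$ be the standard normal density on $\mathbb R^m$, and let $f$ denote conditional densities of $\tilde Y$. Put

$$\Lambda=\frac{\phi(\tilde Y-X)}{f(\tilde Y\mid\theta,\xi)} .$$

Weighting by $\Lambda$ restores the true law of the observation, so $\mathbb E[\Lambda\,|\hat\theta(\tilde Y)-\theta|^2]\le R$. By symmetry and the triangle inequality,

$$\mathbb E\big[\min(\Lambda,\Lambda')\,|\theta-\theta'|^2\big]\le4e^{-F}. \tag{13}$$

Bayes' rule factors $\Lambda$ as

$$\Lambda=\frac{\phi(\tilde Y-X)}{\phi(\tilde Y-B)}\cdot\frac{\phi(\tilde Y-B)}{f(\tilde Y\mid\theta,\xi,W')}\cdot\mathbb P(W'\mid\theta,\xi,\tilde Y)\cdot\frac1{\mathbb P(W'\mid\theta,\xi)} .$$

We bound the logarithms of the four factors from below.

1. The first equals $-\frac12\|B-X\|_2^2-\langle Z,B-X\rangle$. By (11), this is at least $-\ell_3-\ell_4-o_P(U)$.
2. The reciprocal of the second factor has mean $1$. Its logarithm is therefore at most $o_P(U)$, so the second is at least $-o_P(U)$.
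3. The third is $-o_P(U)$, by (12) and Markov's inequality.
4. For every value $\omega$,
$$\mathbb P(W'=\omega\mid\theta,\xi)=\mathbb P(W=\omega\mid\xi,V,\ell)\le\frac{\mathbb P(W=\omega)}{\mathbb P(V,\ell\mid\xi)}.$$
Since $H(\ell)=o(U)$, the fourth is at least $\imath_W'-\imath_V-o_P(U)=\ell_1-\ell_2-o_P(U)$.

The fourth factor is the gain from the number of competing sources. The same bounds hold for $\Lambda'$, because the two sources have the same label. Markov's inequality applied to (13) now gives

$$|\theta-\theta'|\le e^{-r+o_P(U)},\qquad r=\tfrac12(F+\ell_1-\ell_2-\ell_3-\ell_4)_+=O(U). \tag{14}$$

*Step 4: Comparing two levels of revelation.* Cut the circle into $\lceil e^r\rceil$ equal arcs. Let $\mu$ consist of $\ell$ and the index of the arc containing $\theta$. Then $\mu$ is a function of $\theta$. Each of its values has probability at most $3e^{-r}/\eta$, so

$$H(\mu)\ge\mathbb Er-O(1)\ge\tfrac12\big[F+h(0)-h(\lambda)-D(\lambda)\big]-O(1). \tag{15}$$

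By (14), the pair $(\ell,\theta')$ determines a list of $e^{o(U)}$ values that contains $\mu$ with probability $1-o(1)$. Given $\ell$, there are at most $e^{O(U)}$ values in all. Conditional independence and Fano's inequality give

$$H(\mu\mid\xi,V)\le H(\ell)+H(\mu\mid\ell,\theta')=o(U). \tag{16}$$

For $p>0$, let $\mathcal T=\{i:\xi_i\le p\}$. Put $\xi_i^*=\xi_i/p$ on $\mathcal T$, and use fresh uniform variables elsewhere. Then $\xi^*$ is uniform and independent of $(\theta,\mathcal T)$. On $\mathcal T$, the vector $V^\lambda$ coincides with the vector $V^*$ revealed at level $p\lambda$ using $\xi^*$. The chain rule, as in the proof of Shearer's inequality, gives

$$H(V^\lambda\mid\xi,\mu)\ge H(V^*_{\mathcal T}\mid\xi^*,\mathcal T,\mu)\ge p\sum_iH(V_i^*\mid V^*_{<i},\xi^*,\mu)\ge p\big[h(p\lambda)-H(\mu)\big].$$

The resulting bound is trivial for $p=0$. By (16), $h(\lambda)\ge H(\mu)+H(V^\lambda\mid\xi,\mu)-o(U)$. Together with (15), this proves (10).

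*Step 5: Summing over levels.* Fix $J$, and write $h_j=h(j/J)$. Taking $\lambda=j/J$ and $p=(j-1)/j$ in (10) gives

$$(j+\tfrac12)h_j-(j-1)h_{j-1}\ge\tfrac12\big[F+h(0)-D(j/J)\big]-o(U).$$

Multiply by $\sqrt j\,J^{-3/2}$ and sum over $1\le j\le J$. Since $(j+\frac12)\sqrt j-j\sqrt{j+1}=O(j^{-1/2})$, the left side sums to $h(1)+O(U/J)$. The function $D$ is monotone and $O(U)$, so the right side is a Riemann sum with error $O(U/J)$. As $J$ is arbitrary,

$$F+h(0)\le3h(1)+\int_0^1\tfrac32\sqrt\lambda\,D(\lambda)\,d\lambda+o(U). \tag{17}$$

Taking $\lambda=p=0$ in (10) also gives

$$h(0)\ge\tfrac12\big(F-D(0)\big)-o(U),\qquad D(0)=L\,\mathbb E\sum_{a_i<a_0}a_i^2/2. \tag{18}$$

For $\lambda>0$, a coordinate is hidden with probability $(1-v/\lambda)_+$, and

$$\int_0^1\tfrac32\sqrt\lambda\,(1-v/\lambda)_+\,d\lambda=1-3v+2v^{3/2}.$$

Substituting this, (9) and (18) into (17), and using our choice of $v$, we obtain

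$$\tfrac32F\le L\,\mathbb E\sum_i\psi(a_i)+o(U),\qquad
\psi(a)=\begin{cases}3a^2/4,&a<a_0,\\ 3-3/\beta(a)+1/\beta(a)^2,&a_0\le a<4,\\ 3,&a\ge4.\end{cases}$$

Appendix A shows that $\psi(a)\le3\gamma a$ for every $a\ge0$. By (8), $F\le2\gamma(1+\eta)U+o(U)$, as required. ■

## IV. Discussion

Theorem 2 gives the number of sensors needed for a target error. Fix $\nu$, let $\delta\to0$, and suppose $w\le\delta^2$. The least number of sensors that achieves risk $\delta^2$ is

$$\Big(\frac2{\gamma^2}+o(1)\Big)\frac{\log^2(1/\delta)}{\nu\log\log(1/\delta)},$$

whereas arcs require at least $c/\delta$.

In the regime of Theorem 2, sensors and trials enter through their product, apart from the logarithm. Once $\nu$ exceeds $M$, Theorem 1 shows that further trials improve the exponent only logarithmically. It also shows that shaping does not bring saturation forward. At fixed SNR, the continuum risk, of order $w^3/\nu$, still requires order $1/w$ sensors.

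The layers in Section III-D improve the exponent. With a single snake, and with its distance and amplitude optimized, the same calculation gives the constant $1/4$ instead of $\gamma$.

Our results count readout channels and place no limit on the number of patches per channel. By the argument in Section II-B, risk $\delta^2$ with $w\le\delta$ requires at least $c/\delta$ patches in total. The wiring also depends on $\nu$. Finally, we assumed a non-negative response and a known source strength. Signed responses, such as the dipole fields of EEG, are not covered.

## APPENDIX A
## THE INEQUALITY $\psi(a)\le3\gamma a$

For $2\le a<4$, we have $\beta(a)=a^2/2$, and the inequality follows from the definition (4). For the other ranges, put

$$\tau=3a_0/4=3-3/\sqrt2<0.8787 .$$

Evaluating (4) at $a^2=9/2$ gives $3\gamma\ge151\sqrt2/243>0.8787$. It therefore suffices to show that $\psi(a)\le\tau a$. This is immediate for $a<a_0$ and for $a\ge4$.

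On $[a_0,2]$, we have $\beta=a^2-2a+2\ge1$. The function $\beta\mapsto3-3/\beta+1/\beta^2$ is concave for $\beta\ge1$. Its tangents at $\beta=1$ and $\beta=2$ give $\psi\le\beta$ and $\psi\le\frac34+\frac\beta2$. Hence

$$\frac{\psi(a)}a\le\min\Big\{a+\frac2a-2,\ \ \frac a2+\frac7{4a}-1\Big\}.$$

Both expressions are convex in $a$. Let $a_1=1+1/\sqrt2$. The first expression equals $\tau$ at $a_0$ and at $a_1$. The second equals $\tau$ at $a_1$, and equals $7/8<\tau$ at $2$. Thus $\psi(a)\le\tau a$ on both $[a_0,a_1]$ and $[a_1,2]$. ■
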